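# The Change Point of a Bathtub Failure Rate: A Two-Point Posterior Limit and a Consistent Bayes Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Ho (2007) built a prior for bathtub-shaped failure rates from two independent increasing processes that run away from an unknown change point. He also proposed a Bayes factor for testing a monotone failure rate against a bathtub. We determine the large-sample behavior of these procedures under the gamma process prior, for hazard rates bounded away from zero and infinity. Without any smoothness assumption, the posterior discards every change point that misfits the true hazard by more than a multiple of $(\log n/n)^{1/2}$. At a regular minimum, the rescaled posterior converges to two equal atoms, one on each side of the truth, at an explicit distance of order $(\log n/n)^{1/5}$. Equal-tailed credible intervals therefore have limiting coverage one, while highest posterior density regions have limiting coverage zero. Finally, the Bayes factor is of order $1/n$, up to logarithms, uniformly over the monotone null hypothesis, and it detects bathtub alternatives at the nearly parametric distance $(\log n/n)^{1/2}$.

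## 1. Introduction

A bathtub-shaped failure rate (BFR) falls during early life and rises during wear-out. Two questions about it matter in reliability practice. The first is whether there is an early phase at all, or only a monotone failure rate (MFR). The second is where the hazard turns, since that age limits how long a burn-in can be useful. Both are questions about the change point $\theta$.

Bayesian nonparametric models for such hazards go back to Dykstra and Laud (1981) and Lo and Weng (1989); see James (2005) for general completely random measures and Arnold, Chukova and Hayakawa (2023) for recent bathtub specifications. Extending his analysis of MFRs [Ho (2006)], Ho (2007) studied

$$
\lambda(t\mid\mu,\theta)=\begin{cases}\mu([t-\theta,0)),&t<\theta,\\ \mu((0,t-\theta]),&t\ge\theta,\end{cases}\tag{1.1}
$$

where $\mu$ is a completely random measure. He expressed the posterior of $\theta$, and the Bayes factor for $\theta=0$ against $\theta>0$, as sums over two $\mathbf S$-paths. His consistency theorem treats $\theta$ as known, and so applies to neither.

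The available asymptotic theory for priors of this kind concerns the curve itself. It includes weak consistency [Drăgichi and Ramamoorthi (2003); De Blasi, Peccati and Prünster (2009)] and, for monotone densities, global and pointwise rates [Salomond (2014); Jongbloed, van der Meulen and Pang (2021)]. A global Hellinger rate of $n^{-1/3}$ would locate a quadratic minimum only to within $n^{-2/15}$, whereas the benchmark for estimating a mode is $n^{-1/5}$ [Has'minskii (1979)]. Frequentist results on modes under a unimodality constraint include Shoung and Zhang (2001) and Paul and Kuchibhotla (2025). Yoo and Ghosal (2019) obtained posterior rates and credible sets for a mode using unconstrained Gaussian spline priors.

The test presents a different difficulty. General results on Bayes factors separate two models by their Kullback–Leibler supports or by their rates of concentration [Walker, Damien and Lenk (2004); Ghosal, Lember and van der Vaart (2008); see Scott, Shively and Walker (2015) for monotonicity]. Here the shape classes are nested and have entropies of the same order. Salomond (2018) and Chakraborty and Ghosal (2021) obtained consistent Bayesian tests of monotonicity by enlarging the null hypothesis with a tolerance, which leaves the Bayes factor itself unexamined.

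We study (1.1) on an observation period $[0,\tau]$ when $\mu$ is a gamma process with Lévy measure $\alpha x^{-1}e^{-\beta x}\,dx\,du$ on $(0,\infty)\times[-\tau,\tau]$. The constants $\alpha,\beta>0$ are arbitrary, and Ho's numerical study uses $\alpha=1/(4\tau)$ and $\beta=1$. Section 2 proves a contraction theorem for $\theta$ that needs no smoothness. Section 3 finds the limit of the posterior. For example, suppose that the true hazard $\lambda_0$ has an interior minimum $\theta_0$ with $\lambda_0''(\theta_0)>0$, and let $\bar F_0$ be the survival function. Then the posterior law of

$$
\left\{\frac{5\,\bar F_0(\theta_0)\,\lambda_0''(\theta_0)^2\,n}{8\,\lambda_0(\theta_0)\log n}\right\}^{1/5}(\theta-\theta_0)
$$

converges to two atoms of mass $1/2$ at $\pm c_2$, where $c_2\approx1.39$. The reason is that posterior draws are staircases in which each jump is costly. The two processes in (1.1) start afresh at $\theta$, so a change of level there carries no additional cost. The posterior therefore puts $\theta$ at an end of the lowest step, while $\theta_0$ lies in the middle of that step. Section 4 proves that the Bayes factor is consistent and finds its rate under the null hypothesis. To our knowledge, these are the first such results for a change point under a shape-constrained mixture prior.

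Our proofs compare each path with a locally modified one, so that the contribution of the rest of the curve cancels. Comparisons of this general type appear in Hoffmann, Rousseau and Schmidt-Hieber (2015). The likelihood ratios that we use have mean at most one, like the e-variables of Grünwald, de Heide and Koolen (2024).

## 2. Posterior contraction via first passage times

Suppose that $n$ independent items with hazard rate $\lambda_0$ are followed until time $\tau$. The data $\mathbf T$ consist of the observed failure times $T_1<T_2<\cdots$. Let $N(I)$ count the failures in $I$, let $Y(t)$ be the number at risk, and put $M(dt)=N(dt)-Y(t)\lambda_0(t)\,dt$. The likelihood of an interval $I$ is

$$
L_I(\lambda)=\prod_{T_i\in I}\lambda(T_i)\,\exp\Big(-\int_IY\lambda\Big).
$$

We write $E$ for expectation over the prior given $\theta$, and $P_0,E_0$ for the sampling law. The prior density $\pi$ of $\theta$ is continuous and positive on $[0,\tau]$. The posterior density of $\theta$ is $m_\theta\pi(\theta)/m$, where

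$$
m_\theta=E\,L_{(0,\tau]}(\lambda),\qquad m=\int_0^\tau m_\theta\,\pi(\theta)\,d\theta .
$$

Let $\mathcal B_\theta$ be the class of functions that are non-increasing on $(0,\theta)$ and non-decreasing on $(\theta,\tau)$. Fix $0<\underline\lambda<\bar\lambda<\infty$, and let $\mathcal F$ consist of the members of $\bigcup_\theta\mathcal B_\theta$ with values in $[\underline\lambda,\bar\lambda]$. Throughout, $\lambda_0\in\mathcal F\cap\mathcal B_{\theta_0}$ and $\lambda_*=\operatorname{ess\,inf}\lambda_0$. Jumps and flat pieces are allowed.

Put $\ell=\log n$, and take $n$ large. Positive constants $c,C$ may change from line to line. Except in Section 3, they depend only on $\alpha,\beta,\tau,\pi,\underline\lambda,\bar\lambda$. The misfit of a change point is measured in the weak $L_2$ sense:

$$
d(\theta)=\inf_{g\in\mathcal B_\theta}\|\lambda_0-g\|_w,\qquad \|f\|_w^2=\sup_{\eta>0}\eta^2\,\big|\{|f|\ge\eta\}\big| .
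$$

Integrating over level sets shows that, when $|f|\le\bar\lambda$,

$$
\|f\|_w^2\le\|f\|_2^2\le C\ell\,\|f\|_w^2+\tau/n.\tag{2.1}
$$

We first use the $\mathbf S$-path formula to remove very small jumps.

**Lemma 2.1.** *Replacing $x^{-1}e^{-\beta x}$ by $\rho(x)=x^{-1}e^{-\beta x}\,\mathbb I(x\ge n^{-3})$ multiplies $m_\theta$ by $1+O(1/n)$. Under the new prior, paths with $\sup\lambda>n^2$ contribute a fraction $O(1/n)$ of $m_\theta$. Both bounds are uniform in $\theta$ and in the data.*

*Proof.* We use Theorem 2.1 and Corollary 5.1 of Ho (2007), which give the following for any jump density $\rho$. There is a data-dependent function $0\le g\le n\tau$ such that $m_\theta$ equals

$$
\exp\Big\{-\alpha\iint(1-e^{-g(y)x})\rho(x)\,dx\,dy\Big\}
$$

times a sum over pairs of $\mathbf S$-paths. Each summand is a positive coefficient, free of $\rho$, times a product of terms $\alpha\int_{I_j}\int x^{k_j}e^{-g(y)x}\rho(x)\,dx\,dy$. The $I_j$ are intervals, and the $k_j$ are positive integers with sum at most $n$. Given the paths, the posterior of $\mu$ is a completely random measure with Lévy density $\alpha e^{-g(y)x}\rho(x)$, plus one atom for each term. Given its location $y$, that atom has size with density proportional to $x^{k_j}e^{-g(y)x}\rho(x)$.

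The replacement multiplies each term by a factor between $\exp\{-(\beta+n\tau)n^{-3}\}$ and $1$, and multiplies the exponential by $1+O(n^{-2})$. This proves the first claim. Each atom has mean size at most $n^{-3}+k_j/\beta$, so the posterior mean of the total mass is $O(n)$. Markov's inequality proves the second claim. ∎

Our theorems depend only on $\theta\mapsto m_\theta$, so we use the new prior from now on. Read outward from $\theta$, the two halves of $\lambda$ are independent copies of a compound Poisson process $G$ with jump intensity $\alpha\rho$. Its total jump rate is $O(\ell)$. Since $\int_{n^{-3}}^{n^2}dx/x=5\ell$, the identity $xf^{*k}(x)=k\,\{(xf)*f^{*(k-1)}\}(x)$ gives

$$
\rho^{*k}(x)\le k(5\ell)^{k-1}\rho(x),\qquad x\le n^2.\tag{2.2}
$$

In particular, if $t\ell\to0$, then $G(t)$ has mass $1-o(1)$ at zero and density $\alpha t\rho(x)(1+o(1))$, uniformly on $(0,n^2]$.

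Let $\Omega$ be the event that $\sup|Y/n-\bar F_0|\le n^{-1/3}$, that no failure lies within $1/(n\ell)$ of $\theta_0$, and that

$$
|M(I)|\le C\big(\sqrt{n|I|\ell}+\ell\big)\quad\text{for all intervals }I.\tag{2.3}
$$

Then $P_0(\Omega)\to1$ uniformly over $\mathcal F$. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality and Bernstein's martingale inequality on a grid of mesh $1/n$. On $\Omega$, every interval without failures has length at most $C\ell/n$.

**Lemma 2.2.** *(a) Let $\lambda\ge0$ and $r$ be bounded non-random functions on $I$. Suppose that $r$ takes values in $[\underline\lambda,\bar\lambda]$ and lies pointwise between $\lambda$ and $\lambda_0$. Then $E_0[L_I(\lambda)/L_I(r)]\le1$. If also $\lambda-r\ge\eta$ throughout an interval $J\subset I$, or $r-\lambda\ge\eta$ throughout $J$, where $0<\eta\le\bar\lambda$, then*

$$
E_0\big[\mathbb I_\Omega\,L_I(\lambda)/L_I(r)\big]\le n^Ce^{-cn\eta^2|J|}.
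$$

*(b) On $\Omega$, for every constant $h\in[\underline\lambda,\bar\lambda]$ and every monotone $\varphi$ with $|\varphi|\le\omega\le\underline\lambda/2$,*

$$
\Big|\log\frac{L_I(h+\varphi)}{L_I(h)}\Big|\le C\omega\Big\{\sqrt{n|I|\ell}+\ell+n\int_I|\lambda_0-h|+n|I|\omega\Big\}.
$$

*Proof.* For bounded $f\ge0$, the likelihood ratio $\Lambda(f)=L_I(f\lambda_0)/L_I(\lambda_0)$ has mean at most one. With $f=\lambda/r$,

$$
L_I(\lambda)/L_I(r)=\Lambda(f)\exp\Big\{\int_IY(f-1)(\lambda_0-r)\Big\}\le\Lambda(f).
$$

For $|s|\le1/2$,

$$
\log\frac{\Lambda(f)}{\Lambda(f(1+s\mathbb I_J))}=-M(J)\log(1+s)+\{s-\log(1+s)\}\int_JY\lambda_0+s\int_JY(f-1)\lambda_0 .
$$

Take $|s|$ to be a small multiple of $\eta$, with sign opposite to that of $f-1$ on $J$. On $\Omega$ the right side is at most $C\ell-cn\eta^2|J|$, which proves (a). For (b), use

$$
\log\frac{L_I(\lambda)}{L_I(r)}=\int_I\log\frac\lambda r\,dM+\int_IY\Big(\lambda_0\log\frac\lambda r-\lambda+r\Big).\tag{2.4}
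$$

Integrate the first term by parts, apply (2.3), and expand the logarithm in the second term. ∎

Fix $\theta$. A *cut* is a pair of path-dependent times $a\le\theta\wedge\theta_0$ and $u\ge\theta\vee\theta_0$ with the following property: given these times and the path on $[a,u]$, the outward increments beyond $a$ and $u$ are independent copies of $G$. All our cuts are built from successive stopping times, so this follows from the strong Markov property.

A *patch* is a step function $g$ on $(a,u)$ that is determined by the path on $[a,u]$ and satisfies three conditions:

- It takes values in $[\underline\lambda,\bar\lambda]$, and is non-increasing before $\theta_0$ and non-decreasing after $\theta_0$.
- Unless $a=0$, it is at most $\lambda(a)$ on $(a,\theta_0)$.
- Unless $u=\tau$, it is at most $\lambda(u)$ on $(\theta_0,u)$.

Cuts and patches never depend on the data. Write

$$
m_\theta(A)=E\big[L_{(0,\tau]}(\lambda);\,A,\ \sup\lambda\le n^2\big],\qquad m_*=\inf\{m_s:s\in[0,\tau],\ |s-\theta_0|\le n^{-4}\}.
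$$

Note that $m\ge cn^{-4}m_*$.

**Lemma 2.3.** *Let $g$ be a patch with at most $k$ steps, $1\le k\le n$, and let the event $A$ be determined by the path on $[a,u]$. On $\Omega$,*

$$
m_\theta(A)\le n^{Ck}\,m_*\,E\Big[\mathbb I_A\,w\,\frac{L_{(a,u]}(\lambda)}{L_{(a,u]}(g)}\Big],
$$

*where $w$ is a function of the path alone with $Ew\le n^C$. For the cut $(0,\tau)$ one may take $w=1$.*

*Proof.* Let $V_u(z)=E\,L_{(u,\tau]}(z+G(\cdot-u))$, and define $U_a(z)$ in the same way leftward. Then $m_s=U_s(0)V_s(0)$, and $V_u(z+x)\ge e^{-n\tau x}V_u(z)$ for $x\ge0$.

Let $|s-\theta_0|\le n^{-4}$ and $s_1=\theta_0+2n^{-4}$. Suppose first that $u\ge s_1$, and that $g\le z\le n^2$ on $(\theta_0,u)$. Regard $g$ on this interval, preceded by $0$ and followed by $z$, as having increments $x_i\ge0$ at times $t_i$. There are at most $k+1$ of them.

Require a path started at $s$ to have one jump for each $i$, located in $(t_i\vee s_1-n^{-4},\,t_i\vee s_1)$ and of size in $[x_i+n^{-3},x_i+2n^{-3}]$, and no other jump up to $u$. This has probability at least $n^{-Ck}e^{-\beta z}$. Such a path dominates $g$ at every failure time, exceeds $g$ by $O(1/n)$ in integral, and ends in $[z,z+C/n]$. Hence

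$$
L_{(\theta_0,u]}(g)\,V_u(z)\le n^{Ck}e^{\beta z}\,V_s(0).\tag{2.5}
$$

If $u=\tau$, then $V_u\equiv1$, and we use $z=\bar\lambda$.

If $u<s_1\le\tau$, there is no failure in $(\theta_0,s_1]$. Apply (2.5) at $s_1$ with $g=0$, and average over the increment on $(u,s_1]$. Because $E[e^{\beta G(t)};G(t)\le n^2]\le n^{5\alpha t}$, this gives (2.5) with $V_u$ restricted to paths bounded by $n^2$. If $s_1>\tau$, the left side of (2.5) is at most one and $V_s(0)\ge1/2$.

The same bounds hold on the left. Multiply them and condition on the path on $[a,u]$. We can take $\log w$ to be $\beta$ times the sum of all jumps of size at most $n^2$, and then $Ew\le n^{5\alpha\tau}$. ∎

**Theorem 2.1.** *For all $\lambda_0\in\mathcal F$ and $\theta\in[0,\tau]$,*

$$
E_0\big[\mathbb I_\Omega\,m_\theta/m_*\big]\le n^Ce^{-cn\,d(\theta)^2}.\tag{2.6}
$$

*Consequently, for every $K>0$ there is $C_K$ such that*

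$$
\Pi\big(d(\theta)>C_K\sqrt{\log n/n}\ \big|\ \mathbf T\big)\le n^{-K}
$$

*with $P_0$-probability tending to one, uniformly over $\mathcal F$.*

*Proof.* For $\theta=\theta_0$, use the cut $a=u=\theta_0$. The two remaining cases are symmetric, so let $\theta>\theta_0$. Define

$$
h=\lambda_*\vee\sup_{\theta_0<t<\theta}\min\{\lambda(t),\lambda_0(t)\},\qquad u=\tau\wedge\inf\{t>\theta:\lambda(t)>h\},\tag{2.7}
$$

and let $a=\theta_0\wedge\inf\{t\in(0,\theta_0):\lambda_0(t)<h\}$.

The constant $h$ lies between $\lambda$ and $\lambda_0$ throughout $(a,u)$. On $(\theta_0,\theta)$ this holds because $\lambda$ decreases and $\lambda_0$ increases. On $(\theta,u)$ we have $\lambda\le h\le\lambda_0$. If $a<\theta_0$, then $h>\lambda_*$, so that $\lambda_0<h\le\lambda$ on $(a,\theta_0)$.

Put $D=\|(\lambda_0-h)\mathbb I_{(a,u)}\|_w$. Replacing $\lambda_0$ by $h$ on $(a,\theta)$ produces a member of $\mathcal B_\theta$, so $D\ge d(\theta)$. When $D>0$, there is $\eta>0$ such that one of the intervals

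$$
J_-=\{\lambda_0\le h-\eta\}\cap(a,u),\qquad J_+=\{\lambda_0\ge h+\eta\}\cap(a,u)
$$

has length at least $D^2/(4\eta^2)$.

If it is $J_-$, take $g=h-\eta\,\mathbb I_{J_-}$. Otherwise, move $u$ forward to the first passage above $h+\eta$, or to $\tau$ if there is none. Take $g=h$ before $J_+$ and $g=h+\eta$ from there on. In either case $g$ is a patch with at most three steps. It lies between $\lambda$ and $\lambda_0$, and it differs from $\lambda$ by at least $\eta$, with constant sign, on the chosen interval. Lemmas 2.3 and 2.2(a), with Fubini's theorem, give

$$
E_0\big[\mathbb I_\Omega\,m_\theta(D\ge x)/m_*\big]\le n^Ce^{-cnx^2},\qquad x\ge0,\tag{2.8}
$$

where $g\equiv h$ is used when $D=0$. Taking $x=d(\theta)$ and using Lemma 2.1 proves (2.6). The last claim follows by integrating over $\theta$ and applying Markov's inequality. ∎

We also need local control of the path itself.

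**Lemma 2.4.** *Let $W$ be an interval containing $\theta_0$. Let $g_0$ be a non-random step function on $W$ with $k\le n$ steps and values in $[\underline\lambda,\bar\lambda]$, non-increasing before $\theta_0$ and non-decreasing after it. Suppose that its extension by constants is at most $\lambda_0$ outside $W$, and that $n\int_W(g_0-\lambda_0)^2\le X_0$.*

*Let $A_X$ be the event that $\lambda-\lambda_0\ge\eta$, or $\lambda_0-\lambda\ge\eta$, throughout some interval $J\subset W$, where $0<\eta\le\bar\lambda$ and $n\eta^2|J|\ge X$. There is an event $\Omega'\subset\Omega$ with $P_0(\Omega\setminus\Omega')\le C/\ell$ such that, for all $\theta\in W$,*

$$
E_0\big[\mathbb I_{\Omega'}\,m_\theta(A_X)/m_*\big]\le n^{Ck}e^{CX_0-cX}.
$$

*Proof.* By (2.4), $\log\{L_W(\lambda_0)/L_W(g_0)\}$ is at most $CX_0$ plus a centered variable of variance at most $CX_0$. Let $\Omega'$ be the part of $\Omega$ on which this logarithm is at most $C(X_0+\ell)$. Chebyshev's inequality bounds $P_0(\Omega\setminus\Omega')$.

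On each side, cut at the first time, at or beyond the end of $W$, at which $\lambda$ is at least the end value of $g_0$. Cut at $0$ or $\tau$ if there is no such time. The extension of $g_0$ is then a patch. Apply Lemma 2.3, followed by Lemma 2.2(a) with $r=\lambda_0$ on $W$ and $r=g_0$ outside $W$. ∎

## 3. A two-point limit for the posterior of $\theta$

In this section $\lambda_0$ is fixed, $0<\theta_0<\tau$, and for some $\sigma,\gamma>0$,

$$
\lambda_0(\theta_0+t)=\lambda_*+\sigma|t|^\gamma(1+o(1)),\qquad t\to0.\tag{3.1}
$$

Set

$$
p=2\gamma+1,\qquad \varepsilon=\varepsilon_n=\left\{\frac{2\lambda_*\log n}{p\,\sigma^2\bar F_0(\theta_0)\,n}\right\}^{1/p}.\tag{3.2}
$$

### 3.1 Optimal staircases

Let $\operatorname{av}(s,t)$ be the average of $|x|^\gamma$ over $(s,t)$, and put

$$
v(s,t)=\int_s^t\{|x|^\gamma-\operatorname{av}(s,t)\}^2\,dx .
$$

The *cost* of a partition is the sum of $1+v$ over its cells. Define an increasing sequence by $\xi_0=0$, $\xi_1=1$ and

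$$
\operatorname{av}(\xi_{k-1},\xi_k)+\operatorname{av}(\xi_k,\xi_{k+1})=2\xi_k^\gamma,\qquad k\ge1.\tag{3.3}
$$

These are the optimality conditions of Lloyd (1982) for a quantizer. Reducing them to a single sequence by scale invariance is an idea used for power laws by Fort and Pagès (2002).

**Lemma 3.1.** *The limit $v_\infty=\lim_k v(\xi_k,\xi_{k+1})$ exists in $(0,\infty)$. The minimal cost of a partition of $[0,t]$ is continuous in $t$. Every optimal partition has the form $b\xi_0<\dots<b\xi_K$, and as $t\to\infty$,*

$$
b\to c_\gamma:=(2v_\infty)^{-1/p}.
$$

*Proof.* Let $q_K$ be the minimum of $\sum v$ over partitions of $[0,1]$ into $K$ cells. Equal increments of $x^\gamma$ show that $q_K\le K^{-2}$. A minimizer has no empty cell, and its first-order conditions are (3.3). It is therefore $(\xi_k/\xi_K)_{k\le K}$. Thus $q_K=\Sigma_K/\xi_K^p$, where $v_k=v(\xi_k,\xi_{k+1})$ and $\Sigma_K=\sum_{k<K}v_k$.

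Put $\phi_K=1-\operatorname{av}(\xi_{K-1},\xi_K)/\xi_K^\gamma$. The sum of $v$ is homogeneous of degree $p$ in the partition points, so Euler's identity gives

$$
p\Sigma_K=\xi_K^p\phi_K^2 .
$$

Hence $\phi_K^2=pq_K=O(K^{-2})$.

For a cell with endpoints $1$ and $1+r$, where $r$ is small and of either sign, Taylor expansion gives

$$
|\operatorname{av}-1|^3=\frac{\gamma^3|r|^3}{8}\{1+(\gamma-1)r+O(r^2)\},\qquad v=\frac{\gamma^2|r|^3}{12}\{1+(\gamma-1)r+O(r^2)\}.
$$

By (3.3), both $v_{K-1}$ and $v_K$ therefore equal $\frac2{3\gamma}\xi_K^p\phi_K^3\{1+O(K^{-2})\}$. The product of the ratios $v_K/v_{K-1}$ converges to a positive number, so $v_\infty$ exists.

It follows that $1/K\sim v_K/\Sigma_K\sim2p\phi_K/(3\gamma)$. Thus $K^2q_K$ has a positive limit. The minimal cost is $\min_K(K+t^pq_K)$, which is continuous in $t$. As $t\to\infty$, its minimizers satisfy $K\to\infty$ and $t^pq_K\sim K/2$. Since $t^pq_K=b^p\Sigma_K\sim b^pKv_\infty$, the last claim follows. ∎

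For a V-shaped minimum, $\xi_k=k$ and $c_1=6^{1/3}$. For a quadratic minimum, iterating (3.3) gives $c_2\approx1.39$.

Fix a large $R$ and boundary values $x=(x_-,x_+)\in[1,(2R)^\gamma]^2$. A *configuration* consists of points $-R=t_0\le\dots\le t_k=R$, levels $y_1,\dots,y_k\ge0$, and a marked index $1\le j<k$, such that

$$
x_-=y_1\ge\dots\ge y_j,\qquad y_{j+1}\le\dots\le y_k=x_+ .
$$

We call $t_j$ the mark. The energy of the configuration is

$$
\Phi=k+\sum_{i=1}^k\int_{t_{i-1}}^{t_i}(y_i-|t|^\gamma)^2\,dt .
$$

Its minimum $\Phi_*(x)$ is attained. Changing the end levels and truncating the others shows that $\Phi_*$ is continuous in $x$.

**Lemma 3.2.** *For every $\delta>0$, the following holds for all large $R$ and all $x$. Suppose that a minimizer of $\Phi$ has a downward jump in $[-3R/4,-R/2]$ and an upward jump in $[R/2,3R/4]$. Then it has the following property.*

*$(P_\delta)$ There are three consecutive steps whose endpoints differ by less than $\delta$ from $-c_\gamma\xi_2,\,-c_\gamma,\,c_\gamma,\,c_\gamma\xi_2$. Their levels differ by less than $\delta$ from the averages of $|t|^\gamma$ over these three limiting cells. The mark is an endpoint of the middle step.*

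*Proof.* A sequence of at least two levels admits a mark exactly when it first decreases and then increases, in the weak sense. Deleting a level preserves this property. A minimizer therefore has no empty interior step and no equal adjacent levels. It has a unique lowest step, and the mark is an endpoint of that step.

Small perturbations show that each interior level is the average of $|t|^\gamma$ over its step. They also show that, at each jump in $(-R,R)$, the value of $|t|^\gamma$ is the midpoint of the adjacent levels.

Let the two given jumps be at $-R'$ and $R''$. The lowest step lies between them. At both its endpoints $|t|^\gamma$ exceeds its average, so the step contains $0$ in its interior.

Splitting that step at $0$ produces partitions of $[-R',0]$ and $[0,R'']$. Conversely, merging central cells $(-b',0)$ and $(0,b'')$ changes the total cost by $-1+\Delta(b',b'')$, where

$$
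\Delta(b',b'')=v(-b',b'')-v(0,b')-v(0,b'')\ge0,\qquad \Delta(b,b)=0 .
$$

As a competitor on $[-R',R'']$, take optimal partitions of the two halves, merge their central cells, and use averages as levels. The midpoint conditions at $-R'$ and $R''$ ensure that this is again a configuration. By Lemma 3.1, its $\Delta$ tends to zero as $R\to\infty$. Each half of the minimizer is therefore within $o(1)$ of optimal, and so is each initial segment of a half.

Let $b_1<b_2<\cdots$ be the points of the right half. Each $b_i$ stays bounded as $R\to\infty$, since otherwise splitting a long cell would give an unbounded gain. Near-optimality also bounds the number of points in any fixed interval. Along a subsequence, all the $b_i$ converge, and their limits tend to infinity with $i$.

By continuity of the minimal cost, every initial segment of the limit is optimal. Lemma 3.1 then identifies the limit as $(c_\gamma\xi_i)$. The left half is treated in the same way. ∎

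### 3.2 The limit theorem

**Theorem 3.1.** *Under (3.1), the posterior law of $(\theta-\theta_0)/\varepsilon_n$ converges weakly, in $P_0$-probability, to the law with mass $1/2$ at each of $-c_\gamma$ and $c_\gamma$. Moreover, $\varepsilon_n\,m_{\theta_0}/m\to0$ in $P_0$-probability.*

*Proof.* Rescale a path by writing $\lambda(\theta_0+\varepsilon t)=\lambda_*+\sigma\varepsilon^\gamma f(t)$. All statements about the data below hold with $P_0$-probability tending to one. Fix a small $\delta>0$.

*Step 1: localization.* Compare $\lambda_0$ on the first and last quarters of the interval between $\theta_0$ and $\theta$. By (3.1), this gives $d(\theta)^2\ge c|\theta-\theta_0|^p$ near $\theta_0$. Farther away, the same comparison on a fixed subinterval bounds $d(\theta)$ below. By Theorem 2.1 there is $R_0$ such that

$$
\Pi(|\theta-\theta_0|>R_0\varepsilon\mid\mathbf T)\le1/n.\tag{3.4}
$$

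Apply Lemma 2.4 on $\theta_0+\varepsilon[-2R,2R]$, taking for $g_0$ the averages of $\lambda_0$ over $2k$ equal cells. We may take $X_0=CR^p\ell/k$, with $C$ independent of $R$ and $k$. Let $X=\zeta R^p\ell$ for a small $\zeta>0$. Choosing first $k$ and then $R$ large makes the bound in that lemma at most $n^{-6}$.

The function $f$ is monotone on each side of $[-R_0,R_0]$. Outside $A_X$, the supremum of $R^{-\gamma}\,|f(t)-|t|^\gamma|$ over $R/2\le|t|\le R$ is therefore as small as we please when $\zeta$ is small. Thus, for every large fixed $R$, the posterior probability of

$$
f(\pm R)\in[1,(2R)^\gamma],\qquad 0<f(\pm R/2)\le f(\pm3R/4)-1\tag{3.5}
$$

tends to one. Fix such an $R$ for which Lemma 3.2 also applies.

*Step 2: the energy is nearly minimal.* Let $W=\theta_0+\varepsilon[-R,R]$. Doob's inequality gives $\sup_{I\subset W}|M(I)|=O_P(\sqrt{n\varepsilon})$. So the martingale term in (2.4), with $r=\lambda_0$, is $O_P(\sqrt\ell)$, uniformly over $f$ with a fixed bound on supremum and total variation. Expanding the other term and using (3.2), we obtain, uniformly over such $f$,

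$$
L_W(\lambda)/L_W(\lambda_0)=\varepsilon^{\int_{-R}^R(f-|t|^\gamma)^2dt+o(1)} .\tag{3.6}
$$

Condition on $\theta\in W$ and on $x=(f(-R),f(R))\in[1,(2R)^\gamma]^2$. By the Markov property, the conditional posterior inside $W$ is proportional to $L_W(\lambda)/L_W(\lambda_0)$ times the following measure. The change point has weight $\pi(\theta)\,d\theta$. A side with $j$ jumps and successive unscaled levels $0=z_0<z_1<\dots<z_j$ has weight

$$
\alpha^j\prod_{i=1}^j\rho(z_i-z_{i-1})\,dz_1\cdots dz_{j-1}\tag{3.7}
$$

times Lebesgue measure on its ordered jump times. The last level $z_j$ is fixed by $x$.

The path vanishes between its first jump to the left of $\theta$ and its first jump to the right. Call this interval the *hole*. The likelihood is zero unless the hole contains no failure, so we may restrict its length to $C\ell/n=o(\varepsilon)$.

Fill the hole by extending the two first levels to $\theta$. After rescaling and taking positive parts, a path with $k$ jumps in $W$ becomes a configuration with $k$ steps, marked at $(\theta-\theta_0)/\varepsilon$. Let $\Phi$ be its energy. We claim that, for every $\delta'>0$ and uniformly in $x$,

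$$
\text{the total mass is at least }n^{-2}\varepsilon^{\Phi_*(x)-1+\delta'/2+o(1)},\tag{3.8}
$$

$$
\text{the mass of }\{\Phi\ge\Phi_*(x)+\delta'\}\text{ is at most }n^{-2}\varepsilon^{\Phi_*(x)-1+\delta'+o(1)}.\tag{3.9}
$$

For (3.8), take a minimizer; its number of steps $k$ is bounded. Perturb it so that all step lengths, and all level differences within each side, are bounded below. Slightly negative levels are harmless in (3.6). Take a small box around the perturbed parameters on which the energy is at most $\Phi_*+\delta'/2$. The size of the box can be chosen independently of $x$.

In (3.7), each of the $k-2$ free levels contributes a volume of order $\varepsilon^\gamma$ and a density of order $\varepsilon^{-\gamma}$. The mark and the other $k-2$ break points contribute order $\varepsilon^{k-1}$. By (2.3), at least half of the values of $\theta$ in the box have no failure within $c/n$. For these, the ends of the hole contribute order $n^{-2}$, and opening the hole only raises the likelihood. Now (3.6) gives (3.8).

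For (3.9), factor

$$
L_W(\lambda)=L_W(\lambda\vee\lambda_*)\,e(\lambda),\qquad e(\lambda)=L_W(\lambda\wedge\lambda_*)/L_W(\lambda_*).
$$

The first factor is $L_W(\lambda_0)\varepsilon^{\Phi-k+o(1)}$ by (3.6), and $E_0\,e(\lambda)\le1$ by Lemma 2.2(a).

On a side with $j$ jumps, let $z_i$ be the last level not exceeding $\lambda_*$. The factor $e$ does not depend on the later levels. By (2.2), integrating them out gives at most

$$
\ell^{Cj}/(\lambda_*+\sigma\varepsilon^\gamma-z_i),
$$

which is free of $x$. The integral of this bound over the earlier levels is again at most $\ell^{Cj}$.

Hence, for every $x$, the integral of $e$ over paths with $k$ jumps is bounded by one random variable $X_k$ with

$$
E_0X_k\le\ell^{Ck}n^{-2}\varepsilon^{k-1}.
$$

By Markov's inequality, the same bound with a larger $C$ holds for all the $X_k$ simultaneously. The mass in (3.9) is then at most

$$
n^{-2}\varepsilon^{-1+o(1)}\sum_{k\ge2}\ell^{Ck}\varepsilon^{\max(k,\,\Phi_*+\delta')},
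$$

which proves (3.9).

Configurations of bounded energy form a compact set, and $\Phi_*$ is continuous. A limit of near-minimizers satisfying (3.5) has the two jumps required in Lemma 3.2. For small $\delta'$, therefore, (3.5) and $\Phi<\Phi_*+\delta'$ imply $(P_\delta)$. We conclude that $\Pi(P_\delta\mid\mathbf T)\to1$.

The proof of (3.9) also applies when $\pi(\theta)\,d\theta$ is replaced by mass $\varepsilon$ at $\theta_0$. The mark is then $0$, which $(P_\delta)$ excludes. Dividing by (3.8) and integrating over $x$ shows that paths satisfying (3.5) contribute $o(m)$ to $\varepsilon m_{\theta_0}$. Step 1 and Lemma 2.1 dispose of the other paths. This proves the last assertion of the theorem.

*Step 3: the weights of the two ends.* Consider a filled path on $[0,\tau]$ whose three central steps are as in $(P_\delta)$. Let their unscaled levels be $z_-,z_\circ,z_+$, and let the middle step be $(t_-,t_+)$. This same staircase arises with $\theta=t_-$ and with $\theta=t_+$. Apart from a common factor, the respective prior densities are

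$$
\pi(t_-)\rho(z_-)\rho(z_\circ)\rho(z_+-z_\circ)\quad\text{and}\quad\pi(t_+)\rho(z_+)\rho(z_\circ)\rho(z_--z_\circ).
$$

Because the limiting cells are symmetric, both expressions equal the same constant, depending on $n$, times $1+O(\delta)+o(1)$.

Put $\nu=n\lambda_*\bar F_0(\theta_0)$. Opening a failure-free hole $(r,s)$ multiplies the likelihood by $e^{\nu(s-r)}(1+o(1))$. Define

$$
H(t)=\nu^2\iint_{r<t<s}\mathbb I\{N(r,s)=0\}\,e^{\nu(s-r)}\,dr\,ds .
$$

Let $Q$ be the probability measure on these staircases that is proportional to their likelihood times the common prior factor. The posterior odds of the left end against the right end are then

$$
\{1+O(\delta)+o(1)\}\int H(t_-)\,dQ\Big/\int H(t_+)\,dQ.\tag{3.10}
$$

By Lemma 2.2(b), moving $t_-$ or $t_+$ by at most $\varepsilon/\ell^2$ changes the log-likelihood by $O(1)$. Their marginal densities under $Q$ are therefore at most $C\ell^2/\varepsilon$.

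*Step 4: averaging over the holes.* The measure $Q$ depends on the data, so we first separate it from the fine spacing of the failures. Let $W_0$ be the interval centered at $\theta_0$ with half-length $\varepsilon c_\gamma(1+\xi_2)/2$. Divide it into equal blocks of length $b_n\asymp\varepsilon^{-\gamma/2}/n$. Let $\mathcal G$ be generated by the block counts and the failure times outside $W_0$. On $\Omega$, every block count is $\nu b_n(1+O(n^{-c}))$.

Define $Q'$ in the same way as $Q$, after moving each failure in $W_0$ to the center of its block. On $W_0$ each staircase has two jumps, and its levels are $\lambda_*+O(\varepsilon^\gamma)$. The move therefore changes the log-likelihood by a common constant plus $O(\varepsilon^\gamma nb_n)=o(1)$. Thus $dQ'/dQ\to1$ uniformly, and $Q'$ is $\mathcal G$-measurable. We work on the $\mathcal G$-measurable event on which the estimates for the block counts hold and $Q'$ obeys the density bound of Step 3.

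Given $\mathcal G$, the failures in each block are independent, with a density that is uniform up to a factor $1+O(n^{-c})$. A union of at most two intervals in $W_0$, of total length $s=O(\ell/n)$, is therefore free of failures with conditional probability $e^{-\nu s}(1+o(1))$, uniformly.

We now truncate, as in the classical weak law for variables with tail of order $1/x$. Let $H_T$ be $H$ restricted to $\nu(s-r)\le T$, where $T\asymp\ell$. Then

$$
E_0[H_T(t)\mid\mathcal G]=\tfrac12T^2(1+o(1)).
$$

If $|t-t'|>2T/\nu$, the conditional mean of $H_T(t)H_T(t')$ factorizes up to $1+o(1)$. Since $H_T\le T^2e^T$, the other pairs contribute at most $CT^5e^T\ell^2/(n\varepsilon)$ to the conditional second moment of $\int H_T(t_\pm)\,dQ'$. For $T=(1-\delta)\log(n\varepsilon)$ this tends to zero. Chebyshev's inequality gives

$$
\int H_T(t_\pm)\,dQ'=\tfrac12T^2(1+o_P(1)).
$$

Let $T'=(1+\delta)\log(n\varepsilon)$. A union bound shows that, with probability tending to one, $W_0$ contains no failure-free interval of length $T'/\nu$. Then $H(t_\pm)=H_{T'}(t_\pm)$. The non-negative difference $\int(H_{T'}-H_T)(t_\pm)\,dQ'$ has conditional mean $\{2\delta+o(1)\}\log^2(n\varepsilon)$.

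By Markov's inequality, (3.10) is within $O(\sqrt\delta)$ of one, outside an event of probability $O(\sqrt\delta)+o(1)$. Letting $\delta\to0$ completes the proof. ∎

**Corollary 3.1.** *Assume (3.1), and fix any credibility level $1-q\in(0,1)$.*

*(i) The equal-tailed interval for $\theta$ has endpoints $\theta_0\pm c_\gamma\varepsilon_n(1+o_P(1))$. Its coverage tends to one.*

*(ii) The coverage of the highest posterior density region tends to zero.*

*(iii) The posterior mean of $\theta$ is $\theta_0+o_P(\varepsilon_n)$.*

*Proof.* Part (i) follows from convergence of the quantiles of orders $q/2$ and $1-q/2$. Part (iii) follows from Theorem 3.1 and (3.4). For (ii), (3.4) shows that the set where the posterior density is below $q/(4R_0\varepsilon)$ has mass at most $q/2+1/n$. The threshold defining the region is thus at least $q/(4R_0\varepsilon)$, whereas the density at $\theta_0$ is $o_P(1/\varepsilon)$. ∎

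**Remark 3.1.** The limit does not involve $\alpha$, $\beta$ or $\pi$, and the interval in (i) adapts to $\gamma$ and $\sigma$. The errors in the proof decrease only at logarithmic speed, so the two modes need not be well separated in moderate samples. If $\lambda_0$ has a flat bottom, Theorem 2.1 still applies, but we have not determined how the posterior is distributed over that bottom.

## 4. Testing an MFR against a BFR

Ho (2007, Section 5) tests $H_0:\theta=0$ against $H_1:\theta\sim\pi$. With the same law for $\mu$ under both hypotheses, the Bayes factor in favor of a BFR is

$$
B_n=m/m_0 .
$$

**Theorem 4.1.** *There are constants $c,C>0$ such that the following hold.*

*(i) Uniformly over all non-decreasing $\lambda_0\in\mathcal F$,*

$$
P_0\big\{(\log n)^{-C}\le nB_n\le(\log n)^C\big\}\to1.
$$

*(ii) Uniformly over all $\lambda_0\in\mathcal F$,*

$$
P_0\big\{\log B_n\ge cn\,d(0)^2-C\log n\big\}\to1.
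$$

*Thus, for a large enough $C'$, the test that rejects when $B_n>1$ is uniformly consistent for the monotone members of $\mathcal F$ against those with $d(0)\ge C'\sqrt{\log n/n}$.*

*Proof.* Part (ii) follows from (2.6) at $\theta=0$, Markov's inequality and $m\ge cn^{-4}m_*$.

For (i), take $\theta_0=0$, so that $m_*\le m_0$. In this proof, $A\lesssim B$ means $A\le\ell^CB$.

*Step 1: admissible paths.* Let

$$
\theta^*=\sup\Big\{t\le\tau:\ n\min_x\int_0^t(\lambda_0-x)^2\le\ell^3\Big\},
$$

and let $\bar x$ be the average of $\lambda_0$ on $(0,\theta^*)$. Put

$$
s(t)=\min(t,\theta^*-t),\qquad\eta(t)=\ell^2/\sqrt{nt},\qquad t_0=\ell^6/n .
$$

Monotonicity gives $|\lambda_0(t)-\bar x|\le\ell^{-1/2}\eta(s(t))$ on $(0,\theta^*)$.

For $\theta>0$, define $h$ and $u$ by (2.7), and put $z=\lambda(u)$. We discard three classes of paths in turn. On an event of probability tending to one, the expected contribution of each class to $m_\theta/m_0$ is smaller than any power of $n$, uniformly in $\theta$.

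The first class is $\{u>\theta^*\}$. Here (2.1) gives $nD^2\ge c\ell^2$, and (2.8) applies. From now on $\theta\le u\le\theta^*$.

The second class is $\{u<\tau,\ z>\ell^2\}$. Use the cut $(0,\tau)$, with the patch equal to $h$ before $u$ and to $\bar\lambda$ after $u$. This patch lies between $\lambda$ and $\lambda_0$. The class has prior probability at most $Ce^{-\beta\ell^2/2}$, so Lemmas 2.3 and 2.2(a) apply.

The third class consists of paths that stay above $\bar x+\eta(|J|)$, or below $\bar x-\eta(|J|)$, on an interval $J\subset(0,\theta^*)$ with $|J|\ge t_0$. On the middle third of $J$, such a path differs from $\lambda_0$ by at least $\eta(|J|)/2$. Apply Lemma 2.4 with $g_0=\bar x$, $X_0=\ell^3$ and $X=\ell^4/12$.

By monotonicity, the remaining paths have the following properties.

(a) At any point of $(0,\theta)$ or $(\theta,u)$ whose distance from both ends of that interval is at least $t\ge t_0$, we have $|\lambda-\bar x|\le\eta(t)$.

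(b) If $u<\tau$, then $h<z\le\ell^2$. If $\theta^*-u\ge t_0$, then also $z\le\bar x+\eta(\theta^*-u)$.

(c) If $u\ge4t_0$, then $|h-\bar x|\le2\eta(u)$.

For (c), note that $h$ lies between $\lambda$ and $\lambda_0$ at the midpoint of the longer of the two intervals. Call a path *admissible* if $u\le\theta^*$ and (a)–(c) hold.

*Step 2: a lower bound under $H_0$.* Let $Z_u(z)$ be the density on $z>0$ of the measure $E[L_{(0,u]}(G);\,G(u)\in dz]$. For every fixed $u$,

$$
m_0\ge\int Z_u(z)V_u(z)\,dz.\tag{4.1}
$$

We claim that, if $1/(n\ell)\le u\le\theta^*$, $u<\tau$, and $(h,z)$ satisfies (b) and (c), then on $\Omega$

$$
Z_u(z)\gtrsim n^{-1}(nu)^{-1/2}\,n^{-\alpha u/2}\,\{s(u)+n^{-1}\}\,e^{-\beta z}\,L_{(0,u]}(h).\tag{4.2}
$$

For a large constant $K$, put

$$
\omega=\ell^{-K}(nu)^{-1/2},\qquad\delta=\ell^{-K-1}n^{-1/2},\qquad b=\ell^{-K}\{s(u)+n^{-1}\}.
$$

Consider paths on $(0,u]$ whose jumps consist of:

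- one jump in $(0,1/(2n\ell))$, of size between $h-\omega$ and $h-\omega/2$;
- jumps of size at most $\delta$, with total at most $\omega/4$;
- one jump in $(u-b,u)$, of the size that makes $G(u)=z$.

The last jump exceeds $\omega/4>\delta$. The first item has weight $\gtrsim\omega/n$, and the third has density $\gtrsim be^{-\beta z}$. The absence of other jumps above $\delta$ has probability $\gtrsim n^{-\alpha u/2}$. The small jumps have mean total at most $\alpha u\delta\le\omega/8$, so their constraint holds with probability at least $1/2$. These factors give the weight in (4.2).

It remains to show that these paths have likelihood at least $cL_{(0,u]}(h)$. By (c), or trivially when $u<4t_0$, we have $\int_0^u(\lambda_0-h)^2\lesssim1/n$. For a perturbation of size $\omega'$ on $I\subset(0,u]$, the bound in Lemma 2.2(b) is therefore at most

$$
\ell^C\omega'\sqrt{n|I|}+C\omega'\ell+Cn|I|\omega'^2.\tag{4.3}
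$$

The first large jump precedes $T_1$. So (4.3) with $\omega'=\omega$ proves the assertion for the path without its last large jump.

If $s(u)<4t_0$, adding that jump multiplies the likelihood by at least $e^{-nbz}\ge e^{-1}$. If $s(u)\ge4t_0$, then (b) and (c) show that both versions of the path are within $4\eta(s(u))\le2/\ell$ of $h$ on $(u-b,u]$. For large $K$, (4.3) is bounded on that interval. This proves (4.2).

When $u=\theta^*=\tau$, omitting the last jump gives in the same way

$$
m_0\gtrsim n^{-3/2}n^{-\alpha\tau/2}L_{(0,\tau]}(h).\tag{4.4}
$$

*Step 3: an upper bound under $H_1$.* Suppose that $\theta>T_1$. Then $\theta>1/(n\ell)$ on $\Omega$, and the likelihood vanishes unless the left process has a jump.

Apply the compensation formula to the jump that crosses $h$. A crossing at time $u$, from $y\le h$ to $z>h$, has intensity

$$
\alpha\rho(z-y)\le Ce^{-\beta z}/(h-y+n^{-3}),
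$$

and the continuation of the path contributes $V_u(z)$. By (4.2) and (4.1), admissible paths that cross before $\tau$ contribute to $m_\theta/m_0$ an amount

$$
\lesssim\int_\theta^{\theta^*}\frac{n\,(nu)^{1/2}\,n^{\alpha u/2}}{s(u)+n^{-1}}\;E\left[\frac{\mathbb I_{A_u}}{h-\lambda(u)+n^{-3}}\,\frac{L_{(0,u]}(\lambda)}{L_{(0,u]}(h)}\right]du.\tag{4.5}
$$

Here $u$ is a fixed time inside the expectation. The event $A_u$ says that $\lambda(u)\le h$, that (a) holds, and that the left process has a jump.

By Lemma 2.2(a), the likelihood ratio in (4.5) has $P_0$-mean at most one. We are left with a calculation under the prior.

Consider either $(0,\theta)$ or $(\theta,u)$, and suppose that its length $r$ exceeds $2t_0$. At distance $t\in(t_0,r-t_0)$ from $\theta$, property (a) forbids jumps larger than $2\eta(t\wedge(r-t))$. Now $\int_x^\infty\rho\ge\log(1/x)-C$ for $n^{-3}\le x\le1$, and $\log t$ is integrable. The absence of these jumps therefore has probability $\lesssim n^{-\alpha r/2}$.

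The value $G(t_0)$ is independent of the later jumps. By (a) it must exceed $\underline\lambda/2$, and by (2.2) its density in the relevant range is at most $Ct_0$.

On the left, given the later jumps, (a) at the midpoint confines $G(t_0)$ to an interval of length $2\eta(\theta/2)$. The left process thus contributes

$$
\lesssim n^{-1}(n\theta)^{-1/2}n^{-\alpha\theta/2}.\tag{4.6}
$$

This bound also holds when $\theta\le2t_0$, since the probability of a jump is at most $C\ell\theta$.

On the right, condition on the left process, which fixes $h$. Integrating $(h-\lambda(u)+n^{-3})^{-1}$ over $G(t_0)$ gives at most $Ct_0\ell$. If instead $u-\theta\le2t_0$, then (2.2) bounds the expectation of this factor on $\{\lambda(u)\le h\}$ by a constant. The right process thus contributes

$$
\lesssim n^{-\alpha(u-\theta)/2}\,\chi(u-\theta),\qquad\chi(t)=n^{-1}+\mathbb I(t\le2t_0).\tag{4.7}
$$

When (4.6) and (4.7) are inserted in (4.5), the powers of $n$ involving $\alpha$ cancel. Paths with no crossing are treated in the same way, using (4.4). The expected contribution to $B_n$, on $\Omega$, of all admissible paths with $\theta>T_1$ is therefore

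$$
\lesssim\int_0^{\theta^*}\frac{1}{s(u)+n^{-1}}\int_0^u\Big(\frac u\theta\Big)^{1/2}\chi(u-\theta)\,d\theta\,du+\int_0^\tau\theta^{-1/2}\chi(\tau-\theta)\,d\theta .
$$

The inner integral is at most $2u/n+4t_0$, and $\int_0^{\theta^*}\{s(u)+n^{-1}\}^{-1}du\le C\ell$. The whole expression is thus $\lesssim1/n$.

For $\theta<T_1$ we have $U_\theta(0)\le1$. Requiring no jump before $\theta$ gives $m_0\ge e^{-C\ell\theta}V_\theta(0)$. Since $T_1\le C\ell/n$ on $\Omega$, these values of $\theta$ contribute at most $C\ell/n$ to $B_n$. Markov's inequality now yields the upper bound in (i).

*Step 4: the lower bound in (i).* Let $t_1=1/(n\ell^3)$, so that $t_1<T_1$ on $\Omega$. Paths with $G(t_1)>\ell^2$ contribute negligibly to $m_0$. This follows as for the second class in Step 1, using the patch $\bar\lambda$, because the likelihood ratio on $(0,t_1]$ is at most $e^{n\bar\lambda t_1}\le2$. With probability tending to one, therefore,

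$$
m_0\le2E\big[V_{t_1}(G(t_1));\,G(t_1)\le\ell^2\big].
$$

For $\theta\le t_1/2$, requiring no jump on the left gives

$$
m_\theta\ge c\,E\big[V_{t_1}(G(t_1-\theta));\,G(t_1-\theta)\le\ell^2\big].
$$

By (2.2), the laws of $G(t_1)$ and $G(t_1-\theta)$ on $[0,\ell^2]$ are within a constant factor of each other. Hence $m_\theta\ge cm_0$ for these $\theta$, and $B_n\ge ct_1$. ∎

**Remark 4.1.** Part (i) includes constant hazards, which lie on the boundary between the hypotheses, and hazards with any pattern of jumps and flat pieces. Up to logarithms, $B_n$ is the prior probability that $\theta$ precedes the first failure. The separation in Theorem 4.1 is optimal up to the factor $\sqrt{\log n}$, because a constant hazard and a hazard with one downward step of size $n^{-1/2}$ generate contiguous experiments.
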